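# On the Divergence of AdaBound and How Fast It Must Become SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBound clips Adam's learning rates to an interval that shrinks to a point. Savarese (2019) showed that on a bounded domain a slowly shrinking interval can postpone convergence arbitrarily long. We ask whether, without a bounded domain, it can prevent convergence altogether.

It can, and we find the exact threshold. AdaBound converges in value on every unconstrained convex problem with bounded gradients and a minimizer if and only if the width of the interval is $O(t^{-1/4})$. For every slower schedule there is a fixed, noiseless problem in three dimensions on which its objective values are unbounded from every initial point. For widths of order $t^{-a}$ with $0<a<1/2$, the error is $o(T^{1/2-2a})$, and this cannot be improved. We also characterize the objectives on which every schedule converges.

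## 1 Introduction

We study the unconstrained problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex and Lipschitz, attains its minimum $f^*$, and is accessed through bounded stochastic subgradients. SGD with learning rates of order $1/\sqrt t$ solves this problem. Adam (Kingma and Ba, 2015), which computes its learning rates from recent gradients, can fail on convex problems even in one dimension (Reddi et al., 2018; Zhang et al., 2022; Heilman and Mohanty, 2026).

AdaBound (Luo et al., 2019) clips Adam's learning rates between two monotone functions $\eta_l(t)\le\eta_u(t)$ with a common limit, so that it gradually becomes momentum SGD. Savarese (2019) refuted its original regret bound with an example in which clipping stays inactive for as long as one likes. He then proved an $O(\sqrt T)$ bound under a condition that, for such bound functions, forces the gap $\Delta_t=\eta_u(t)-\eta_l(t)$ to be $O(1/t)$. He also pointed out that his example shows only a delay, and that the average regret still tends to zero. These statements assume a bounded feasible set, although the method is normally run without one.

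The gap allows a bias of order $\Delta_t$ in the gradients, but existing results on biased gradients do not settle the unconstrained case. Nedić and Bertsekas (2010) assume a compact domain or sharp minima, and Bolte et al. (2024) assume coercivity. The divergence example of Ajalloeian and Stich (2020) has a bias that does not vanish. Analyses for smooth objectives, whether of gradient methods with errors (Bertsekas and Tsitsiklis, 2000), Adam-type methods (Chen et al., 2019) or AdaBound itself (Liu et al., 2022), concern stationarity, which along an unbounded trajectory need not imply optimality. The closest classical tool is the energy estimate for subgradient flows with square-integrable forcing (Brézis, 1973). It suggests the sufficient condition $\sum_t\Delta_t^2/\sqrt t<\infty$, which excludes the critical rate $t^{-1/4}$ and says nothing about necessity.

In Section 3, we show that AdaBound can diverge whenever $\Delta_t\neq O(t^{-1/4})$, whatever its other hyperparameters. The bias carries the iterates a distance of order at least $\sqrt T\Delta_T$ alongside an unbounded set of minimizers. Over that distance, a slope of order $\Delta_T$ can build up an error of almost $\sqrt T\Delta_T^2$. In Section 4, we prove a matching last-iterate guarantee, which gives convergence at the critical rate with any constant. In Section 5, we show that the objectives that tolerate every schedule are exactly the well-behaved functions of Auslender and Crouzeix (1989).

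## 2 Notation

Products ($\odot$), quotients and powers of vectors are element-wise, and $\|\cdot\|$ is the Euclidean norm. We write $x_{t,i}$ for coordinate $i$ of $x_t$, $\bar x_T=\frac1T\sum_{t\le T}x_t$ for the average iterate, and $\mathbf 1=(1,1)$.

A *problem* consists of a convex $G$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ with a non-empty set of minimizers $X^*$, and an oracle whose answers satisfy
$$\|g_t\|\le G,\qquad \bar g_t:=\mathbb E[g_t\mid\text{history before step }t]\in\partial f(x_t).$$

The hyperparameters are $\alpha>0$, $\beta_2\in[0,1)$, and any deterministic sequence $0\le\beta_{1t}\le\beta_1<1$. Bound functions are *admissible* if they meet the requirements of Luo et al. (2019): $\eta_l$ is positive and non-decreasing, $\eta_u$ is non-increasing, and both tend to the same $\alpha^*$. We set
$$\Delta_t=\eta_u(t)-\eta_l(t),\qquad \delta_t=\frac{\Delta_t}{\sqrt t},\qquad B_T=\sum_{t=1}^T\delta_t .$$
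Since $\Delta_t$ is non-increasing and tends to zero,
$$B_T\ge\sqrt T\Delta_T,\qquad B_n\ge\frac nT B_T\ \ (n\le T),\qquad B_T=o(\sqrt T).\tag{1}$$

Constants in $O(\cdot)$ never depend on time indices. They may depend on the problem, the hyperparameters, the initial point and the sample path. We read $O(\log T)$ as $O(1)$ at $T=1$. If $\zeta_t$ are martingale differences with $|\zeta_t|\le c/\sqrt t$ for a deterministic $c$, then Azuma's inequality and the Borel–Cantelli lemma give
$$\max_{s\le T}\Big|\sum_{t=s}^T\zeta_t\Big|=O(\log T)\quad\text{almost surely.}\tag{2}$$

## 3 AdaBound's Divergence

Algorithm 1 is the method analyzed by Luo et al. (2019) and Savarese (2019), with feasible set $\mathbb R^d$ and the convention $\alpha/0=\infty$.

> **Algorithm 1 (AdaBound).** Given $x_1\in\mathbb R^d$, set $m_0=v_0=0$. For $t=1,2,\dots$:
> 1. Query $g_t$ at $x_t$.
> 2. $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$
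> 3. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
> 4. $\hat\eta_t=\max\big(\min(\alpha/\sqrt{v_t},\,\eta_u(t)),\,\eta_l(t)\big)$
> 5. $x_{t+1}=x_t-\hat\eta_t\odot m_t/\sqrt t$

The guarantee of Savarese (2019) assumes that $\frac t{\eta_l(t)}-\frac{t-1}{\eta_u(t-1)}$ is bounded. For admissible bound functions this quantity is at least $t\Delta_t/\eta_u(1)^2$, so the assumption forces $\Delta_t=O(1/t)$. The following theorem shows what can happen with wider gaps.

**Theorem 1.** *Fix any hyperparameters and admissible bound functions with $\Delta_t>0$ for all $t$. Let $k(T)=\lceil\log_2(\Delta_1/\Delta_T)\rceil$, and let $(w_k)_{k\ge0}$ be non-negative and summable. There exist*

*(a) a problem in $\mathbb R^2$ given by i.i.d. smooth convex losses, and*

*(b) a problem in $\mathbb R^3$ whose oracle returns exact subgradients,*

*each with $f^*=0$, and a constant $c>0$, such that on either problem and from every initial point, almost surely*
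$$\min\{f(x_T),f(\bar x_T)\}\ \ge\ c\,\Delta_T\big(w_{k(T)}B_T-O(\log T)\big).$$

The proof uses three lemmas. The first removes momentum by a standard kind of change of variables (see, e.g., Chen et al., 2019). Let $\theta_t=(\eta_u(t)-\hat\eta_t)/\Delta_t\in[0,1]^d$, with $\theta_t=0$ if $\Delta_t=0$. Let $\underline\lambda=(1-\beta_1)\alpha^*$ and $\bar\lambda=\eta_u(1)/(1-\beta_1)$.

**Lemma 1.** *There are numbers $c_t\in[0,\bar\lambda/\sqrt t]$ and $\lambda_t\in[\underline\lambda/\sqrt t,\bar\lambda/\sqrt t]$, depending only on $\eta_u$ and $(\beta_{1t})$, such that $z_t=x_t-c_tm_{t-1}$ satisfies*
$$z_{t+1}=z_t-\lambda_tg_t+\delta_t\,\theta_t\odot m_t .\tag{3}$$
*In particular, $\|z_t-x_t\|$ and $\|z_{t+1}-z_t\|$ are $O(t^{-1/2})$ with deterministic constants.*

*Proof.* Let $a_t=\eta_u(t)/\sqrt t$, and define
$$c_t=\sum_{s\ge t}a_s\prod_{j=t}^s\beta_{1j},\qquad\lambda_t=(1-\beta_{1t})(a_t+c_{t+1}).$$
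The stated ranges follow because $a_t$ is non-increasing and $\beta_{1t}\le\beta_1$. Since $c_t=\beta_{1t}(a_t+c_{t+1})$,
$$z_{t+1}-z_t=-(a_t+c_{t+1})(m_t-\beta_{1t}m_{t-1})+\delta_t\,\theta_t\odot m_t,$$
which is (3). The last claim follows from $\|m_t\|\le G$. ∎

We control the sign of the last term in (3) with rare large gradients, the device of Reddi et al. (2018). Let $\rho=\alpha/(2\eta_u(1))$, and fix $C\ge\rho$ and an integer $L\ge1$ such that
$$\sqrt{1-\beta_2}\,(C-\rho)\ge\frac{\alpha}{\eta_l(1)},\qquad 2C\max(\beta_1,\sqrt{\beta_2})^L\le\rho,\qquad 4\rho L\le(1-\beta_1)C .$$
This is possible for large $C$, since the second condition holds with $L=O(\log C)$. Put $\pi=\rho/(2C)\le1/2$. For a sequence $\xi_t\in\{0,1\}$ and $t\ge L$, define
$$Y_t=2\rho\Big(2L\xi_t-\sum_{j=0}^{L-1}\xi_{t-j}\Big).$$

**Lemma 2.** *Let $t\ge L$ and $\sigma\in\{-1,1\}$. Suppose that $|g_{s,i}|\le2C$ for all $s\le t$, and that $|\sigma g_{s,i}-C\xi_s|\le\rho$ for $t-L<s\le t$. Then $\sigma\theta_{t,i}m_{t,i}\ge Y_t$.*

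*Proof.* The momentum is a combination of past gradients with non-negative weights of total at most one. Step $t$ has weight at least $1-\beta_1$, and the steps $s\le t-L$ have total weight at most $\beta_1^L$. Hence
$$\sigma m_{t,i}\ge(1-\beta_1)C\xi_t-\rho-2C\beta_1^L\ge4\rho L\xi_t-2\rho .$$

If $\xi_t=1$, then $v_{t,i}\ge(1-\beta_2)(C-\rho)^2$, so $\alpha/\sqrt{v_{t,i}}\le\eta_l(t)$ and $\theta_{t,i}=1$. The claim follows from $Y_t\le4\rho L-2\rho$.

If $\xi_t=\dots=\xi_{t-L+1}=0$, then $v_{t,i}\le\rho^2+4C^2\beta_2^L\le2\rho^2$, so $\alpha/\sqrt{v_{t,i}}\ge\eta_u(t)$ and $\theta_{t,i}=0=Y_t$.

In the remaining case, $\sigma\theta_{t,i}m_{t,i}\ge-2\rho\ge Y_t$. ∎

For bounded weights $\omega_t\ge0$ and $L\le s\le T$, shifting the index in each sum $\sum_t\omega_t\xi_{t-j}$ gives
$$\sum_{t=s}^T\omega_tY_t\ \ge\ 2\rho L\sum_{t=s}^T\omega_t\xi_t-O\Big(1+\sum_{t<T}|\omega_{t+1}-\omega_t|\Big).\tag{4}$$
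Thus large gradients that occur with positive frequency exert a push of order $\delta_t$ per step.

We next build a function that turns this push into a large error. Given $0<\kappa\le K$, rescale $(w_k)$ so that $\sum_kw_k\le\kappa/(2K)$. This affects only the constants in Theorem 1. Define
$$r_k=\sum_{j\ge k}w_j,\qquad\mu=\min\Big\{\frac\rho4,\frac{\kappa\Delta_1}{4\bar\lambda}\Big\},\qquad p_k=\mu2^{-k}(-r_{k+1},1).$$
Let $P\subset\mathbb R^2$ be the convex hull of the compact set $\{0,p_0,p_1,\dots\}$, and let
$$h(u)=\max_{p\in P}\langle p,u\rangle\ge0 .$$
The subdifferential $\partial h(u)$ is the set of maximizers. Every point of $P$ has norm at most $\rho/2$ and a non-positive first coordinate.

**Lemma 3.** *Let $y_{t+1}=y_t-\lambda_tq_t+b_t$ in $\mathbb R^2$, where $q_t\in\partial h(\tilde y_t)$ and $\|\tilde y_t-y_t\|=O(1)$. Suppose that for $i=1,2$ and all $s\le T$,*
$$\kappa\sum_{t=s}^T\delta_t-O(\log T)\ \le\ \sum_{t=s}^Tb_{t,i}\ \le\ K\sum_{t=s}^T\delta_t+O(\log T).\tag{5}$$
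*Then for all $T\ge2$ and $n\le T$, with $k=k(T)$,*
$$\langle p_k,y_n\rangle\ge\mu2^{-k}\big(\kappa w_kB_n-O(\log T)\big).$$

*Proof.* Since $q_{t,1}\le0$, condition (5) gives
$$y_{n,1}\ge\kappa B_n-O(\log T)\qquad(n\le T).\tag{6}$$
For $u=(u_1,u_2)$, let $\ell(u)=u_2-r_ku_1$. Then
$$\langle p_j,u\rangle=\mu2^{-j}\big(\ell(u)-(r_{j+1}-r_k)u_1\big).\tag{7}$$
For $j=k$ the bracket equals $\ell(u)+w_ku_1$. By (6), it therefore suffices to show that $\ell(y_n)\ge-O(\log T)$ for all $n\le T$.

For $j<k$ we have $0\le r_{j+1}-r_k\le1$. By (6), the bracket in (7) at $u=\tilde y_t$ is then at most $\ell(y_t)+A\log T$ for all $t\le T$, where $A$ does not depend on $j$, $t$ or $T$. Enlarge $A$ so that also $\ell(y_1)\ge-A\log T$ for every $T\ge 2$.

Call a time $t\le T$ *low* if $\ell(y_t)<-A\log T$. At a low time, $\langle p_j,\tilde y_t\rangle<0$ for all $j<k$. So $q_t$ is a convex combination of $0$ and the $p_j$ with $j\ge k$, and $\ell(q_t)\le2\mu2^{-k}$. Since $2^{-k}\le\Delta_T/\Delta_1\le\Delta_t/\Delta_1$, the choice of $\mu$ gives $\lambda_t\ell(q_t)\le\kappa\delta_t/2$.

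If $n$ is not low, there is nothing to prove. Otherwise, let $s<n$ be the last time that is not low. Using $\lambda_s\ell(q_s)=O(1)$ and (5),
$$\ell(y_n)\ge-A\log T+\Big(\kappa-r_kK-\frac\kappa2\Big)\sum_{t=s}^{n-1}\delta_t-O(\log T).$$
The middle term is non-negative because $r_k\le\kappa/(2K)$. ∎

*Proof of Theorem 1.* We verify the hypotheses of Lemma 3 for each problem.

**(a)** Construct $P$ with $\kappa=2\rho L\pi$ and $K=2C$. Let $\xi_t$ be i.i.d. Bernoulli variables with mean $\pi$, and set
$$f(x)=\max_{p\in P}\Big(\langle p,x\rangle-\frac{\|p\|^2}2\Big),\qquad f_t(x)=f(x)+C(\xi_t-\pi)\langle\mathbf 1,x\rangle .$$
Then $f\ge0=f(0)$ and $\mathbb Ef_t=f$. The gradient $\nabla f$ is the Euclidean projection onto $P$, so it is $1$-Lipschitz. The optimality condition for the projection shows that $q_t=\nabla f(x_t)$ lies in $\partial h(x_t-q_t)$.

With $g_t=\nabla f_t(x_t)$, equation (3) has the form required in Lemma 3, with
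$$y_t=z_t,\qquad\tilde y_t=x_t-q_t,\qquad b_t=\delta_t\,\theta_t\odot m_t-C\lambda_t(\xi_t-\pi)\mathbf 1 .$$
Both coordinates satisfy $|g_{t,i}-C\xi_t|\le\rho$, so $|m_{t,i}|\le2C$ and Lemma 2 applies with $\sigma=1$. By (2), sums of $\lambda_t(\xi_t-\pi)$ and of $\delta_t(\xi_t-\pi)$ over subintervals of $[1,T]$ are $O(\log T)$. Together with (4) for $\omega_t=\delta_t$, this gives (5). The first $L$ steps contribute only $O(1)$.

**(b)** We replace the noise by oscillation across a kink, a mechanism also behind the counterexample to sign descent of Karimireddy et al. (2019). Let $N=(1,\pi,0)$, and let $W$ be a $2\times3$ matrix whose rows are an orthonormal basis of $N^\perp$. Its first column is non-zero. After rotating the basis, we may assume that this column equals $\nu\mathbf 1$ with $\nu>0$.

Let $\pi'=\pi\underline\lambda/(2\bar\lambda)$, and construct $h$ with $\kappa=2\nu\rho L\pi'$ and $K=2\nu C$. Set
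$$f(x)=h(Wx)+C\max\big\{(1-\pi)\langle N,x\rangle,\,-\pi\langle N,x\rangle\big\}.$$
Again $f\ge0=f(0)$. Let $\xi_t=1$ if $\langle N,x_t\rangle>0$, and $\xi_t=0$ otherwise. The oracle returns the subgradient
$$g_t=W^\top q_t+C(\xi_t-\pi)N,\qquad q_t\in\partial h(Wx_t).$$

The first coordinate satisfies $|g_{t,1}-C\xi_t|\le\rho$. The other two satisfy $|g_{t,i}|\le\rho$, so $\theta_{t,2}=\theta_{t,3}=0$. Multiplying (3) by $W$ gives the recursion of Lemma 3, with
$$y_t=Wz_t,\qquad\tilde y_t=Wx_t,\qquad b_t=\nu\delta_t\theta_{t,1}m_{t,1}\mathbf 1 .$$

We must check that $\xi_t=1$ often enough. Taking the inner product of (3) with $N$ gives
$$\langle N,z_{t+1}\rangle=\langle N,z_t\rangle-C\|N\|^2\lambda_t(\xi_t-\pi+\varepsilon_t),\qquad\varepsilon_t=O(\Delta_t).$$
For large $t$ we have $|\varepsilon_t|\le\pi/2$. From then on, $\langle N,z_t\rangle$ decreases when $\langle N,x_t\rangle>0$ and increases otherwise. Its increments are bounded, as is $z_t-x_t$, so it stays bounded.

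Summing the recursion gives $\sum_{t=s}^T\lambda_t(\xi_t-\pi/2)\ge-O(1)$ for all $s\le T$. The bounds on $\lambda_t$ then give $\sum_{t=s}^T(\xi_t-\pi')/\sqrt t\ge-O(1)$. Since $\Delta_t$ is non-increasing, summation by parts yields
$$\sum_{t=s}^T\delta_t\xi_t\ge\pi'\sum_{t=s}^T\delta_t-O(1).$$
Now Lemma 2, inequality (4) and $|m_{t,1}|\le2C$ give (5).

**Conclusion.** In case (a), let $W$ be the identity. In both cases, $f(x)\ge\langle p_k,Wx\rangle-O(2^{-k})$ uniformly in $x$ and $k$, and $\|Wx_n-y_n\|=O(1)$. Apply Lemma 3 at $n=T$, and also average it over $n\le T$ using (1). With $k=k(T)$, we get
$$\min\{f(x_T),f(\bar x_T)\}\ge\mu2^{-k}\Big(\frac\kappa2w_kB_T-O(\log T)\Big).$$
The theorem follows from $\Delta_T/(2\Delta_1)\le2^{-k}\le\Delta_T/\Delta_1$. ∎

**Corollary 1.** *If the bound functions are admissible and $\Delta_t\ne O(t^{-1/4})$, then there are problems of both types (a) and (b) on which, from every initial point, almost surely*
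$$\limsup_{T\to\infty}\ \min\{f(x_T),f(\bar x_T)\}=\infty .$$

*Proof.* Choose $T_1<T_2<\cdots$ with $T_j^{1/4}\Delta_{T_j}\ge2^j$ and with all $k(T_j)$ distinct. This is possible because $k(T)\to\infty$. Set $w_{k(T_j)}=2^{-j}$, and set the other weights to zero. By (1),
$$w_{k(T_j)}B_{T_j}\ge2^{-j}\sqrt{T_j}\,\Delta_{T_j}\ge T_j^{1/4},$$
which dominates $\log T_j$. For large $j$, the lower bound of Theorem 1 at time $T_j$ is therefore at least $\frac c2\,2^{-j}\sqrt{T_j}\,\Delta_{T_j}^2\ge\frac c2\,2^j$. ∎

Note that neither the problem nor the bound functions depend on a time horizon.

## 4 A Matching Guarantee

The weights in Theorem 1 must tend to zero. The next result shows that this loss is unavoidable, and its little-$o$ is what decides the critical case.

**Theorem 2.** *For any hyperparameters, admissible bound functions, problem and initial point, almost surely*
$$f(x_T)-f^*=o\left(\frac{(B_T+\log T)^2}{\sqrt T}\right).$$

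We first bound how far the iterates can travel.

**Lemma 4.** *Fix $u\in\mathbb R^d$ and $p\in\partial f(u)$. Let $\phi(z)=\sqrt{1+\|z-u\|^2}$ and $e_t=\nabla\phi(z_t)$. Almost surely,*
$$\phi(z_T)\le\sum_{t<T}\Big(\lambda_t\|p\|\|e_t\|+\delta_t\langle e_t,\theta_t\odot m_t\rangle\Big)+O(\log T).$$

*Proof.* The gradient of $\phi$ is $1$-Lipschitz and has norm at most one. By Lemma 1,
$$\phi(z_{t+1})\le\phi(z_t)-\lambda_t\langle e_t,g_t\rangle+\delta_t\langle e_t,\theta_t\odot m_t\rangle+O(1/t).$$
Monotonicity of $\partial f$ gives $\langle\bar g_t-p,x_t-u\rangle\ge0$. Since $e_t=(z_t-u)/\phi(z_t)$ and $\phi\ge1$, it follows that
$$-\langle e_t,\bar g_t\rangle\le\|p\|\|e_t\|+2G\|z_t-x_t\|.$$
Sum over $t$, and apply (2) to $\lambda_t\langle e_t,\bar g_t-g_t\rangle$. ∎

To control the last iterate, we use a Moreau envelope whose parameter shrinks toward the horizon. This potential is used for unbiased SGD by Condat and Richtárik (2026), who credit an observation of Grimmer and Shen. Ou et al. (2026) also use envelopes to obtain almost sure rates. Here we need the dependence on the bias over windows of every length up to $T/2$.

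**Lemma 5.** *There is a deterministic $D>0$ such that almost surely, for all large $T$, all integers $s\in[T/2,T)$ and all $u\in\mathbb R^d$,*
$$f(z_T)\le f(u)+D\left(\frac{\sqrt T\,\|z_s-u\|^2}{T-s}+\frac{(T-s)\Delta_s^2+\log T}{\sqrt T}\right).$$

*Proof.* All constants in this proof are deterministic. Let
$$E_\Lambda(z)=\min_u\Big(f(u)+\frac{\|z-u\|^2}{2\Lambda}\Big).$$
We use three standard facts: $\nabla E_\Lambda$ is $1/\Lambda$-Lipschitz, $q=\nabla E_\Lambda(z)$ is a subgradient of $f$ at the minimizer $z-\Lambda q$, and $E_\Lambda\ge f-G^2\Lambda/2$. Bounding $f$ below by its affine minorant with slope $q$ at that minimizer also gives
$$E_{\Lambda+\lambda}(z)\ge E_\Lambda(z)-\frac\lambda2\|q\|^2\qquad(\lambda\ge0).\tag{8}$$

Fix $s$ and $T$. Let $\Lambda_t=\sum_{j=t}^T\lambda_j\ge\underline\lambda(T-t+1)/\sqrt T$ and $V_t=E_{\Lambda_t}(z_t)$. For $s\le t<T$, let $q_t=\nabla E_{\Lambda_{t+1}}(z_t)$, which is determined before $g_t$ is drawn. Monotonicity of $\partial f$ at the points $x_t$ and $z_t-\Lambda_{t+1}q_t$ gives
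$$\langle\bar g_t,q_t\rangle\ge\|q_t\|^2-\frac{2G\|x_t-z_t\|}{\Lambda_{t+1}}.\tag{9}$$
Then
$$
\begin{aligned}
V_{t+1}-V_t&\le\frac{\lambda_t}2\|q_t\|^2+\langle q_t,z_{t+1}-z_t\rangle+\frac{\|z_{t+1}-z_t\|^2}{2\Lambda_{t+1}}\\
&\le-\frac{\lambda_t}2\|q_t\|^2+\lambda_t\langle\bar g_t-g_t,q_t\rangle+G\delta_t\|q_t\|+O\Big(\frac1{T\Lambda_{t+1}}\Big)\\
&\le\underbrace{\lambda_t\langle\bar g_t-g_t,q_t\rangle-\frac{\lambda_t}4\|q_t\|^2}_{Z_t}+O\Big(\frac{\Delta_s^2}{\sqrt T}+\frac1{\sqrt T\,(T-t)}\Big).
\end{aligned}
$$
The first line uses (8) and the smoothness of the envelope. The second uses Lemma 1 and (9). The third uses $G\delta_t\|q_t\|\le\lambda_t\|q_t\|^2/4+G^2\delta_t^2/\lambda_t$.

Let $\tau=\sqrt T/(3G^2\bar\lambda)$, so that $\tau G^2\lambda_t\le1/2$ for $t\ge T/2$. By Hoeffding's lemma, the conditional expectation of $\exp(\tau Z_t)$ is at most
$$\exp\big(\tau^2G^2\lambda_t^2\|q_t\|^2/2-\tau\lambda_t\|q_t\|^2/4\big)\le1 .$$
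Hence $\sum_{t=s}^{T-1}Z_t\le3\tau^{-1}\log T$ except with probability at most $T^{-3}$. By a union bound over $s$ and Borel–Cantelli, almost surely this holds for all large $T$ and all $s\in[T/2,T)$.

Now sum the increments of $V_t$, and use $f(z_T)\le V_T+G^2\lambda_T/2$ and $V_s\le f(u)+\|z_s-u\|^2/(2\Lambda_s)$. ∎

*Proof of Theorem 2.* Let $Q_T=B_T+\log T$, so that $Q_T\to\infty$ and $Q_T=o(\sqrt T)$. Fix $x^*\in X^*$. Lemma 4 with $u=x^*$ and $p=0$ gives $\|z_T-x^*\|=O(Q_T)$.

By (1), $T\Delta_s^2\le2Q_T^2$ whenever $T/2\le s\le T$. Lemma 5 with $s=\lceil T/2\rceil$ and $u=x^*$ therefore gives
$$f(z_T)-f^*=O(Q_T^2/\sqrt T)=o(Q_T).\tag{10}$$

We claim that
$$\operatorname{dist}(z_T,X^*)=o(Q_T).\tag{11}$$
Every subsequence has a further subsequence along which $(z_T-x^*)/Q_T$ converges to some vector $y$. For fixed $r>0$ and $Q_T\ge r$, convexity gives
$$f\Big(x^*+r\,\frac{z_T-x^*}{Q_T}\Big)\le f^*+r\,\frac{f(z_T)-f^*}{Q_T}.$$
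Passing to the limit with (10), we find that $x^*+ry\in X^*$ for every $r>0$. Along this subsequence, $\operatorname{dist}(z_T,X^*)\le\|z_T-x^*-Q_Ty\|=o(Q_T)$. This proves (11).

Finally, fix $\varepsilon\in(0,1/2)$. Apply Lemma 5 again, with $s=T-\lfloor\varepsilon T\rfloor$ and with $u$ the point of $X^*$ closest to $z_s$. By (11), the distance term is $o(Q_T^2/\sqrt T)$. Also $(T-s)\Delta_s^2\le2\varepsilon Q_T^2$ and $\log T=o(Q_T^2)$. Hence
$$\limsup_{T\to\infty}\frac{\sqrt T\,(f(z_T)-f^*)}{Q_T^2}\le2D\varepsilon .$$
Let $\varepsilon\to0$, and use $|f(x_T)-f(z_T)|=O(T^{-1/2})$. ∎

Together, the two theorems answer our question.

**Corollary 2.** *Fix any hyperparameters and admissible bound functions. AdaBound satisfies $f(x_t)\to f^*$ almost surely on every problem if and only if*
$$\eta_u(t)-\eta_l(t)=O(t^{-1/4}).$$

*Proof.* If the condition holds, then $B_T=O(T^{1/4})$ and Theorem 2 gives convergence. If it fails, Corollary 1 applies. ∎

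We also obtain the exact rate for polynomial schedules. The case $a=1$ below is the choice of Luo et al. (2019).

**Corollary 3.** *Let $\eta_l(t)=1-\frac1{(\gamma t)^a+1}$ and $\eta_u(t)=1+\frac1{(\gamma t)^a}$, with $\gamma,a>0$. If $a\ge1/2$, then $f(x_T)-f^*=o(\log^2T/\sqrt T)$ almost surely on every problem. If $a<1/2$, the following hold, each almost surely:*

1. *On every problem, $f(x_T)-f^*=o(T^{1/2-2a})$.*
2. *On some problem, $f(x_T)-f^*=\Omega(T^{1/2-2a}/\log^2T)$. For $a<1/4$, this gives $f(x_T)\to\infty$.*
3. *For every positive sequence $\varepsilon_T\to0$, on some problem $f(x_T)-f^*\ge\varepsilon_TT^{1/2-2a}$ infinitely often.*

*Proof.* We have $\Delta_T=\Theta(T^{-a})$ and $k(T)=O(\log T)$. Moreover, $B_T=O(\log T)$ for $a\ge1/2$, and $B_T=\Theta(T^{1/2-a})$ otherwise. Theorem 2 gives the upper bounds.

For item 2, use Theorem 1 with $w_k=(k+1)^{-2}$. For item 3, choose times $T_j$ with distinct $k(T_j)$, with $\varepsilon_{T_j}\le4^{-j}$ and with $B_{T_j}\ge4^j\log T_j$. Then use Theorem 1 with $w_{k(T_j)}=2^{-j}$ and all other weights zero. ∎

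**Remark 1.** The only property of $\hat\eta_t$ used in Theorem 2 is that its coordinates lie in $[\eta_l(t),\eta_u(t)]$. The theorem therefore covers AMSBound as well. Theorem 1 relies on $v_t$ forgetting old gradients, and we do not claim it for AMSBound.

## 5 Objectives That Tolerate Any Bound Functions

So far we have fixed the bound functions and varied the objective. We now do the reverse. Following Auslender and Crouzeix (1989), call $f$ *well behaved* if $f(u^{(n)})\to f^*$ whenever there are subgradients $p^{(n)}\in\partial f(u^{(n)})$ with $p^{(n)}\to0$. They introduced this class to prove convergence of algorithms whose iterates may be unbounded. For AdaBound, the condition is also necessary.

**Theorem 3.** *Fix any hyperparameters and a convex Lipschitz function $f$ with a minimizer. Then $f(x_t)\to f^*$ almost surely for all admissible bound functions, oracles and initial points if and only if $f$ is well behaved.*

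*Proof.* We may assume $f^*=0$.

**Sufficiency.** Lemma 5 with $s=T-\lceil\sqrt T\rceil$ gives
$$f(z_T)\le\min_u\big(f(u)+D\|z_s-u\|^2\big)+o(1).$$
At the minimizer $u$, the vector $p=2D(z_s-u)$ lies in $\partial f(u)$. The minimum equals $f(u)+\|p\|^2/(4D)$, and by convexity this is at most $f(z_s)-\|p\|^2/(4D)$.

Fix $\varepsilon>0$. Since $f$ is well behaved, there is $c\in(0,\varepsilon]$ such that $\|p\|^2/(4D)\le c$ implies $f(u)\le\varepsilon$. So for all $T$ beyond some $T_0$,
$$f(z_T)\le\max\{3\varepsilon,\ f(z_s)-c/2\}.$$
Iterate this inequality backward until the time is at most $T_0$. The number of iterations tends to infinity with $T$, so $\limsup_Tf(z_T)\le3\varepsilon$. As $\varepsilon$ is arbitrary and $z_T-x_T\to0$, we get $f(x_T)\to0$.

**Necessity.** If $f$ is not well behaved, there are $\varepsilon>0$ and $p^{(n)}\in\partial f(u^{(n)})$ with $p^{(n)}\to0$ and $f(u^{(n)})\ge2\varepsilon$. Fix $x_1$. We steer the iterates to each $u^{(n)}$ in turn.

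Take $\eta_u\equiv\alpha^*$, with $\alpha^*$ so small that $f$ is $\rho/2$-Lipschitz. Divide time into stages $n=1,2,\dots$, with $\Delta_t=2^{-n}\alpha^*$ during stage $n$. Whatever the stage lengths, these choices fix $C$, $L$, $\pi$, $c_t$ and $\lambda_t$. Put $\kappa=2\rho L\pi$. Passing to a subsequence, assume that $\bar\lambda\|p^{(n)}\|\le\kappa2^{-n-1}\alpha^*$.

During stage $n$, let $\sigma_{t,i}=1$ if $z_{t,i}\le u^{(n)}_i$, and $\sigma_{t,i}=-1$ otherwise. The oracle returns
$$g_t=\bar g_t+C(\xi_t-\pi)\sigma_t,$$
where $\bar g_t$ is the subgradient of least norm at $x_t$ and the $\xi_t$ are i.i.d. Bernoulli variables with mean $\pi$.

Suppose the earlier stages have been fixed, and consider letting stage $n$ run forever. Take $e_t$ as in Lemma 4 with $u=u^{(n)}$ and $p=p^{(n)}$. During this stage, $e_{t,i}=-\sigma_{t,i}|e_{t,i}|$ and $\|e_{t+1}-e_t\|=O(t^{-1/2})$. If $\sigma_{s,i}$ is constant over the last $L$ steps, then Lemma 2 applies to coordinate $i$. If it is not, then $|e_{t,i}|=O(t^{-1/2})$. Summing over coordinates, for large $t$,
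$$\langle e_t,\theta_t\odot m_t\rangle\le-\|e_t\|_1Y_t+O(t^{-1/2}).$$

The weights $\omega_t=\delta_t\|e_t\|_1$ are determined before $\xi_t$ is drawn, and their total variation up to time $T$ is $O(\log T)$. By (4) and (2),
$$\sum_{t<T}\delta_t\langle e_t,\theta_t\odot m_t\rangle\le-\kappa\sum_{t<T}\delta_t\|e_t\|_1+O(\log T).$$
Since $\lambda_t\|p^{(n)}\|\le\kappa\delta_t/2$ and $\phi\ge0$, Lemma 4 gives $\sum_{t<T}\|e_t\|/\sqrt t=O(\log T)$. Hence $\liminf_t\|e_t\|=0$, and so $\liminf_t\|x_t-u^{(n)}\|=0$.

Almost surely, then, $f(x_t)\ge\varepsilon$ at some time in the stage. End the stage at a deterministic time by which this has happened with probability at least $1-2^{-n}$. The resulting bound functions are admissible, and Borel–Cantelli gives $\limsup_tf(x_t)\ge\varepsilon$ almost surely. ∎

Three familiar classes are well behaved:

- **Objectives with bounded $X^*$.** Points with sufficiently small subgradients form a bounded set, and $f(u)-f^*\le\|p\|\|u-x^*\|$ for $p\in\partial f(u)$.
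- **Objectives on $\mathbb R$.** The same argument applies to the points outside $X^*$, because the slope grows in magnitude away from $X^*$.
- **Polyhedral objectives.** There are finitely many distinct subdifferentials, so sufficiently small subgradients occur only at minimizers.

In particular, the dimension in Theorem 1(a) is the smallest that allows divergence. One-dimensional constructions, such as those of Reddi et al. (2018) and Savarese (2019), cannot exhibit it.

## 6 Discussion

We showed that learning rates which converge to those of SGD do not ensure convergence. On unconstrained convex problems, AdaBound always converges when its gap is $O(t^{-1/4})$, and otherwise it can diverge even with exact subgradients. The standard bound functions close at rate $1/t$ and are safe. Our results say how far that transition can be slowed: the exponent of SGD's rate survives up to a gap of order $t^{-1/2}$, and convergence survives up to $t^{-1/4}$.

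The divergent examples necessarily have unbounded solution sets, and their gradient scale depends on the hyperparameters. We have not determined whether the noiseless example can be made planar, or whether the history-dependent oracle in Theorem 3 can be replaced by i.i.d. losses.
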